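# A Universal Convex Implicit Bias in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a linear model has more parameters than samples, mirror descent returns the interpolator that minimizes its convex potential. We ask how much prior knowledge such a potential can express. Given any countable family of weighted affine subspaces and any Gaussian feature covariance, we use optimal transport to construct one convex potential that depends on neither the sample size nor the noise level. It recovers each vector in a subspace of dimension $d$ and weight $e^{-k}$ once the sample size exceeds an explicit threshold $\kappa(d,k)$, which equals $2k$ for points. In the worst case over families, no convex potential has a smaller threshold to first order. With $m$ noisy samples, the excess risk is the unavoidable cost of interpolation plus the error of model selection, of order $\sigma^2(d+k)/m$.

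Two optimality results follow, both non-asymptotic and both against arbitrary learning algorithms. For every prior, one convex potential tracks the running average of the Bayes learning curve once this average is a small fraction of the noise variance. For every compact convex parameter class, one convex potential matches the minimax risk at all sample sizes and noise levels. Both comparisons hold up to universal constants and the cost of interpolation.

## 1 Introduction

A model with more parameters than training points can fit the data in infinitely many ways, and the training algorithm decides which fit is returned. For linear models, this *implicit bias* is known exactly for mirror descent. Started at the minimizer of a strictly convex differentiable potential $\Psi$, and run with a suitable step size, it converges to

$$\hat\beta\in\arg\min\{\Psi(b):Xb=y\}\tag{1}$$

(Gunasekar et al., 2018; Azizan and Hassibi, 2019). Gradient descent is the case $\Psi(b)=\|b\|^2$.

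Varma and Hassibi (2025) asked which potential generalizes best. For separable potentials, product priors and proportional asymptotics, they proved a lower bound in terms of Fisher information. They attained it when the smoothed prior is log-concave, and left the non-asymptotic problem open.

Beyond that setting, the evidence has been discouraging. The $\ell_1$ norm finds sparse vectors but overfits noise badly (Wang et al., 2022). Combinations of norms cannot exploit two structures at once (Oymak et al., 2015). Convex penalties fall strictly short of the Bayes risk for many priors (Celentano and Montanari, 2022). This suggests a more basic question:

*Can every kind of prior knowledge be expressed as a convex implicit bias, and at what cost in samples?*

We show that it can, and we determine the worst-case cost. The subdifferentials of a convex function divide up the space of slopes, much as the words of a prefix code divide up the unit interval. Optimal transport lets us prescribe the size of each piece. Concentration of measure then shows that a piece of size $e^{-k}$ costs no more samples than $2k$ free parameters.

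### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, $\mathbb B=B(0,1)$, and $P_E$ for the orthogonal projection onto $E$. The support function of a set $D$ is $h_D(u)=\sup_{\theta\in D}\langle\theta,u\rangle$. For convex $\Psi$, the directional derivative is $\Psi'(p;u)=h_{\partial\Psi(p)}(u)$. Logarithms are natural. The letters $c,C,C_1,C_2$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

## 2 Problem Setup

We observe $m<n$ samples from the model

$$y=X\beta^*+\sigma z,\qquad \beta^*\in\mathbb R^n,\quad \sigma\ge0.$$

**Assumption 1** (Gaussian features and noise). The rows of $X$ are independent $N(0,\Sigma)$ vectors with $\Sigma\succ0$, and $z\sim N(0,I_m)$ is independent of $X$.

**Assumption 2** (Weighted models). Prior knowledge is a countable family of affine subspaces $V_j\subset\mathbb R^n$, with dimensions $d_j\ge0$ and weights $e^{-k_j}$, where $\sum_je^{-k_j}\le1$.

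No relation between the models is assumed, and $\beta^*$ need not lie in any of them. Section 3.4 reduces arbitrary priors and convex classes to this form.

As in Varma and Hassibi (2025), the potential may depend on $\Sigma$. The change of variable $\beta\mapsto\Sigma^{1/2}\beta$ preserves convexity and affine subspaces, so we take $\Sigma=I_n$. In the original coordinates, all distances below are in the norm $\|\Sigma^{1/2}\cdot\|$.

The excess risk is $\mathcal E(\hat\beta)=\|\hat\beta-\beta^*\|^2$. Every interpolator has the form $\beta^*+\xi+v$, where $\xi=\sigma X^\top(XX^\top)^{-1}z$ and $v\in\ker X$. Hence

$$\mathcal E(\hat\beta)=\|\xi\|^2+\|v\|^2,\qquad \mathbb E\|\xi\|^2=\frac{\sigma^2m}{n-m-1}\quad(m\le n-2).\tag{2}$$

The term $\|\xi\|^2$ is the cost of interpolation, which no interpolator avoids (Muthukumar et al., 2020).

### 2.1 Contributions

- **A universal potential.** For any weighted models, one convex potential satisfies an oracle inequality for all $m$, $\sigma$ and $\beta^*$. The cost of interpolation appears with coefficient one (Theorem 3.1).
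- **Fundamental limits.** Its recovery threshold is the exact worst-case threshold of convex implicit bias, to first order (Theorem 3.3).
- **Optimal implicit bias.** We compare it with the Bayes estimator for every prior (Theorem 3.4), and with the minimax estimator for every compact convex class (Theorem 3.5).

### 2.2 Related Work

Optimal losses and penalties in proportional asymptotics were studied by Bean et al. (2013), Advani and Ganguli (2016), and Celentano and Montanari (2022). Oravkin and Rebeschini (2021) found the best interpolator that is linear in the labels. Non-asymptotic work on interpolation analyzes a given norm (Bartlett et al., 2020; Koehler et al., 2021; Donhauser et al., 2022; Kur and Pathak, 2026).

Two results are close to ours in aim. Srebro et al. (2011) showed that mirror descent is nearly universal for online convex optimization. Wegel et al. (2025) showed that early-stopped mirror descent is minimax on convex classes that satisfy an additional Gaussian width condition. Neither concerns interpolation.

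In compressed sensing, the threshold of a given convex function is determined by its subdifferential (Chandrasekaran et al., 2012; Amelunxen et al., 2014). Rao et al. (2012) bounded this threshold for group-sparse models, and Traonmilin et al. (2024) studied which convex regularizers are optimal for a model. General unions of subspaces have been handled by non-convex methods (Baraniuk et al., 2010). To our knowledge, no convex potential with the optimal sample size was known for an arbitrary union.

Our construction combines semi-discrete optimal transport (Aurenhammer et al., 1998) with the transport inequality on the sphere. The use of a Lipschitz bound to remove tuning is inspired by the square-root Lasso (Belloni et al., 2011). The oracle inequality has the form familiar from model selection (Barron et al., 1999). Other borrowed ideas are credited where they are used.

## 3 Main Results

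We first define the threshold. We then give the risk bound and its converse, and finally compare with arbitrary learners. Proofs are in the appendices.

### 3.1 The Threshold

For $d,k\ge0$, let

$$\kappa(d,k)=d+\inf_{0<\tau<1}\frac{2k-d\log(1-\tau)}{\tau}.\tag{3}$$

Since $1\le-\tau^{-1}\log(1-\tau)\le(1-\tau)^{-1}$,

$$\kappa(0,k)=2k,\qquad 2(d+k)\le\kappa(d,k)\le d+(\sqrt d+\sqrt{2k})^2\le3d+4k.$$

### 3.2 Generalization Error

**Theorem 3.1** (Generalization error). *Under Assumptions 1 and 2, there is a convex 1-Lipschitz potential $\Psi$, depending only on the weighted models and $\Sigma$, with the following property. Let $m<n$, $\sigma\ge0$, $\beta^*\in\mathbb R^n$ and $t\ge1$. Let $j$ be any index with $d_j\le n-3$ and*

$$\gamma:=\sqrt{\frac{n}{n-d_j-2}}\cdot\frac{\sqrt{\kappa(d_j,k_j)}+5t}{\sqrt m}<1.$$

*Then, with probability at least $1-13e^{-t^2/2}$, problem (1) has a solution and every solution satisfies*

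$$\mathcal E(\hat\beta)\le\|\xi\|^2+\left(\frac{60}{1-\gamma}\right)^2\left(\operatorname{dist}(\beta^*,V_j)+\gamma\sqrt{\frac nm}\,\|\xi\|\right)^2.\tag{4}$$

**Corollary 3.2.** *The potential of Theorem 3.1 has the following properties.*

*(a) Suppose $\sigma=0$, $\beta^*\in V_j$, $d_j/n\to0$ and $\kappa(d_j,k_j)\to\infty$. If $m\ge(1+\eta)\kappa(d_j,k_j)$ for a fixed $\eta>0$, then $\hat\beta=\beta^*$ with probability tending to one.*

*(b) If $C(1+d_j+k_j)\le m\le n/2$, then with probability at least $0.99$,*

$$\mathcal E(\hat\beta)\le\|\xi\|^2+C\left(\operatorname{dist}(\beta^*,V_j)^2+\sigma^2\,\frac{1+d_j+k_j}{m}\right).\tag{5}$$

For (a), let $t\to\infty$ slowly. For (b), take $t=5$ and apply Markov's inequality to (2).

**Remark** (Form of the potential). When the models are finitely many points $p_j$, one may take $\Psi$ to be the convex envelope of

$$b\mapsto\min_j\,(\alpha_j+\|b-p_j\|).$$

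The offsets are chosen so that, for a uniformly random unit vector $U$, the index $j$ maximizes $\langle U,p_j\rangle-\alpha_j$ with probability proportional to $e^{-k_j}$. For general models, $\Psi$ is obtained from such potentials by a minimax argument.

**Remark** (Mirror descent). To obtain a smooth, strongly convex potential, add $\eta\|b\|^2$ to the Moreau envelope of $\Psi$ with parameter $\eta$. On the event of Theorem 3.1, the solution set of (1) is compact, and the new interpolator approaches this set as $\eta\downarrow0$.

### 3.3 Fundamental Limits

Orthogonal models show that the threshold cannot be lowered, whatever the relative sizes of $d$ and $k$.

**Theorem 3.3** (Lower bound for all convex potentials). *For every $\eta\in(0,1)$ there is $N_0$ such that the following holds for all $N\ge N_0$ and $d\ge1$. Let $\mathbb R^n$ be the orthogonal sum of $N$ subspaces of dimension $d$, let $\sigma=0$, and let*

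$$m\le(1-\eta)\,\kappa(d,\log N).$$

*For every convex $\Psi:\mathbb R^n\to\mathbb R$, one of these subspaces contains a unit vector $\beta^*$ that, with probability at least $1-\eta$, is not the unique solution of (1).*

Together with Corollary 3.2(a), this identifies $\kappa$ as the worst-case threshold. For $d=1$ the vectors involved form a set of $2N$ points, so the constant in $\kappa(0,k)=2k$ is sharp as well. In the worst case, a convex implicit bias learns exactly half a nat per sample.

### 3.4 Optimal Implicit Bias

**Theorem 3.4** (Every prior). *Let $\pi$ be any probability distribution on $\mathbb R^n$. There is a convex potential, depending only on $\pi$ and $\Sigma$, such that the following hold for all $\sigma\ge0$ and $m\le n/2$.*

*(a) Let $\beta^*\in\mathbb R^n$ and $\varepsilon\ge0$ satisfy $\pi(B(\beta^*,\varepsilon))\ge e^{-k}$. If $m\ge C(1+k)$, then with probability at least $0.99$,*

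$$\mathcal E(\hat\beta)\le\|\xi\|^2+C\left(\varepsilon^2+\sigma^2\frac{1+k}m\right).$$

*(b) Let $\beta^*\sim\pi$ have a finite second moment, and let $\sigma>0$. Let $R_i$ be the expected excess risk of the Bayes estimator from $i$ samples, and put $I_l=\frac12\sum_{i=0}^{l-1}\log(1+R_i/\sigma^2)$. For every $l\ge1$ with $m\ge C(1+I_l)$, with probability at least $0.97$,*

$$\mathcal E(\hat\beta)\le\|\xi\|^2+C\left(R_l+\sigma^2\frac{1+I_l}m\right).$$

Part (a) uses the prior mass condition that governs posterior contraction (Ghosal et al., 2000).

To read part (b), take $l=m$ and write $\bar R_m=\frac1m\sum_{i<m}R_i$. Then $R_m\le\bar R_m$ and $I_m\le m\bar R_m/(2\sigma^2)$. So, once $m\ge C$ and $\bar R_m\le\sigma^2/C$,

$$\mathcal E(\hat\beta)\le\|\xi\|^2+C\left(\bar R_m+\frac{\sigma^2}m\right).$$

In particular, a Bayes learning curve of order $m^{-a}$ with $0<a<1$ is reproduced by a convex implicit bias, up to the cost of interpolation. No independence or log-concavity is needed.

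For convex classes the averaging can be removed. Let $R^*(l,\sigma)$ be the infimum of $\sup_{\beta^*\in K}\mathbb E\,\mathcal E(\tilde\beta)$ over all estimators $\tilde\beta$ based on $l$ samples, whether they interpolate or not.

**Theorem 3.5** (Every convex class). *Let $K\subset\mathbb R^n$ be compact and convex. There is a convex potential, depending only on $K$ and $\Sigma$, such that for all $\sigma\ge0$, $l\ge1$, $Cl\le m\le n/2$ and $\beta^*\in K$, with probability at least $0.99$,*

$$\mathcal E(\hat\beta)\le\|\xi\|^2+C\left(R^*(l,\sigma)+\frac{\sigma^2}m\right).$$

No logarithmic factor is lost, and the noiseless case is included. Thus, if any algorithm learns a sequence of convex classes at a fixed noise level, then some convex implicit bias overfits benignly on them, given a constant factor more samples, provided $m\to\infty$ and $m/n\to0$.

## 4 Special Cases

**No structure.** For the single model $\{0\}$ with weight one, the construction gives $\Psi(b)=\|b\|$, the implicit bias of gradient descent.

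**Sparse vectors.** Give each coordinate subspace of dimension $s$ the weight $[(s+1)(s+2)\binom ns]^{-1}$. As $n/s\to\infty$, the threshold is $(2+o(1))s\log(n/s)$, matching the threshold of basis pursuit (Donoho and Tanner, 2009). With noisy labels, the same potential gives excess risk of order at most

$$\sigma^2\left(\frac mn+\frac{s\log(en/s)}m\right),$$

whereas the $\ell_1$ interpolator has excess risk of order $\sigma^2/\log(n/m)$ (Wang et al., 2022). Our bounds hold for every $\Sigma$, with no restricted eigenvalue condition. Preconditioned $\ell_1$ programs cannot achieve this (Kelner et al., 2021).

**Simultaneous structure.** Let $\Sigma=I$, and consider $p\times p$ matrices of rank $q$ and unit Frobenius norm that are supported on an $s\times s$ block. Exact recovery by combining the $\ell_1$ and nuclear norms needs order $\min(s^2,qp)$ samples (Oymak et al., 2015). Taking the points of an $\varepsilon$-net as models (Candès and Plan, 2011), we obtain a convex potential that reaches accuracy $O(\varepsilon)$ from $O(s\log(ep/s)+qs\log(9/\varepsilon))$ noiseless samples.

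## 5 Deep Neural Networks

The results apply when a deep network describes the unknown parameter. Suppose $\beta^*$ lies in the range of a ReLU network with input dimension $d$ and $L$ hidden layers of width at most $W$, where $W\ge d$. Each layer cuts each linear region into at most $(eW/d)^d$ pieces. The range is therefore contained in $(eW/d)^{dL}$ affine subspaces of dimension at most $d$.

By Theorem 3.1, a convex potential recovers $\beta^*$ exactly from $O(dL\log(eW/d))$ noiseless samples, and is stable to noise and model error. Bora et al. (2017) obtained a comparable sample size through a non-convex program. Our results do not address the training of the hidden layers of a non-linear predictor.

## 6 Conclusion

Any weighted family of linear models can be encoded in one convex potential, at an exactly determined worst-case cost in samples. This brings convex implicit bias within constant factors of the Bayes and minimax benchmarks in Theorems 3.4 and 3.5.

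The results are statistical. The potential may be expensive to evaluate, and Neykov (2025, Appendix G) gives evidence that no efficient method is minimax for all convex classes. The threshold is sharp in the worst case, although particular families can be easier. Non-Gaussian features, unknown covariance and the best constant in (4) remain open.

## References

- Advani, Ganguli (2016). Statistical mechanics of optimal convex inference in high dimensions. *Phys. Rev. X*.
- Amelunxen, Lotz, McCoy, Tropp (2014). Living on the edge. *Inf. Inference*.
- Aurenhammer, Hoffmann, Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica*.
- Azizan, Hassibi (2019). Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *ICLR*.
- Baraniuk, Cevher, Duarte, Hegde (2010). Model-based compressive sensing. *IEEE Trans. Inf. Theory*.
- Barron, Birgé, Massart (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields*.
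- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Bean, Bickel, El Karoui, Yu (2013). Optimal M-estimation in high-dimensional regression. *PNAS*.
- Belloni, Chernozhukov, Wang (2011). Square-root lasso. *Biometrika*.
- Bora, Jalal, Price, Dimakis (2017). Compressed sensing using generative models. *ICML*.
- Candès, Plan (2011). Tight oracle inequalities for low-rank matrix recovery. *IEEE Trans. Inf. Theory*.
- Celentano, Montanari (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*
- Chandrasekaran, Recht, Parrilo, Willsky (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.*
- Do Ba, Indyk, Price, Woodruff (2010). Lower bounds for sparse recovery. *SODA*.
- Donhauser, Ruggeri, Stojanovic, Yang (2022). Fast rates for noisy interpolation require rethinking the effects of inductive bias. *ICML*.
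- Donoho, Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*
- Ghosal, Ghosh, van der Vaart (2000). Convergence rates of posterior distributions. *Ann. Statist.*
- Gordon (1988). On Milman's inequality and random subspaces which escape through a mesh. *GAFA Seminar*.
- Gunasekar, Lee, Soudry, Srebro (2018). Characterizing implicit bias in terms of optimization geometry. *ICML*.
- Kelner, Koehler, Meka, Rohatgi (2021). On the power of preconditioning in sparse linear regression. *FOCS*.
- Koehler, Zhou, Sutherland, Srebro (2021). Uniform convergence of interpolators. *NeurIPS*.
- Kur, Pathak (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.
- Ledoux (2001). *The Concentration of Measure Phenomenon*.
- Milman, Szarek (2000). A geometric lemma and duality of entropy numbers. *GAFA Seminar*.
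- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. *IEEE JSAIT*.
- Neykov (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inf. Theory*.
- Neykov (2025). Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
- Oravkin, Rebeschini (2021). On optimal interpolation in linear regression. *NeurIPS*.
- Otto, Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*
- Oymak, Jalali, Fazel, Eldar, Hassibi (2015). Simultaneously structured models. *IEEE Trans. Inf. Theory*.
- Pisier (1989). *The Volume of Convex Bodies and Banach Space Geometry*.
- Rao, Recht, Nowak (2012). Universal measurement bounds for structured sparse signal recovery. *AISTATS*.
- Srebro, Sridharan, Tewari (2011). On the universality of online mirror descent. *NeurIPS*.
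- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT*.
- Traonmilin, Gribonval, Vaiter (2024). A theory of optimal convex regularization for low-dimensional recovery. *Inf. Inference*.
- Varma, Hassibi (2025). Optimal implicit bias in linear regression. arXiv:2506.17187.
- Wang, Donhauser, Yang (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*.
- Wegel, Kur, Rebeschini (2025). Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*

## Appendix A: Useful Facts

**Fact A.1** (Transport and concentration; Otto and Villani, 2000; Ledoux, 2001). Let $U$ be uniform on the unit sphere of $\mathbb R^N$, with $N\ge3$.

- Any random unit vector $V$ can be coupled with $U$ so that $\mathbb E\|V-U\|^2\le2\,\mathrm{KL}(V\|U)/(N-2)$.
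- If $f$ is 1-Lipschitz, then $\mathbb P\big(f(U)>\mathbb Ef(U)+t/\sqrt{N-2}\big)\le e^{-t^2/2}$.

For $g\sim N(0,I_N)$, each of $\|g\|\le\sqrt N+t$ and $\|g\|\ge\sqrt N-1-t$ fails with probability at most $e^{-t^2/2}$.

**Fact A.2** (Gaussian min-max theorem; Gordon, 1988; Thrampoulidis et al., 2015). Let $G\in\mathbb R^{m\times N}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^m$ have independent standard Gaussian entries. For compact $T\subset\mathbb R^N$, let $\mathcal A$ be the event that some $v\in T$ satisfies $\langle g,v\rangle\ge\|g'\|\|v\|$. Then

$$\mathbb P(T\cap\ker G\ne\emptyset)\le2\,\mathbb P(\mathcal A).$$

If $T$ is also convex, then $\mathbb P(T\cap\ker G=\emptyset)\le2\,\mathbb P(\mathcal A^c)$.

**Fact A.3** (Sudakov's inequality; Pisier, 1989). Let $H(S,r)$ be the logarithm of the least number of balls of radius $r$ covering $S$. For standard Gaussian $Z$, we have $H(S,r)\lesssim(\mathbb Eh_S(Z))^2/r^2$.

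**Fact A.4** (Information inequalities). For probability measures $\nu,\mu$, a function $f$ and an event $A$,

$$\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f,\qquad \nu(A)\log\frac1{\mu(A)}\le\mathrm{KL}(\nu\|\mu)+\mathsf h(\nu(A)),$$

where $\mathsf h\le\log2$ is the binary entropy.

## Appendix B: Generalization Error

### B.1 Construction of the Potential

Let $U$ be uniform on the unit sphere of $\mathbb R^n$, and set

$$\Delta_p(\Psi)=\mathbb E\,[2-2\Psi'(p;U)],\qquad c_j=\frac{\kappa(d_j,k_j)}{n-d_j-2}.$$

**Proposition B.1.** *There is a convex 1-Lipschitz $\Psi$ such that $\Delta_p(\Psi)\le c_j$ for every $j$ with $d_j\le n-3$ and every $p\in V_j$.*

*Proof.* **Reduction to finitely many points.** The convex 1-Lipschitz functions vanishing at the origin form a convex set that is compact under locally uniform convergence. On this set $\Delta_p$ is affine. It is also lower semicontinuous, being the supremum over $s>0$ of the continuous functionals $2-2\,\mathbb E[\Psi(p+sU)-\Psi(p)]/s$.

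By compactness, it suffices to satisfy finitely many constraints. Keeping the strongest one at each point, we have distinct points $p_i\in V_{j(i)}$. By Sion's minimax theorem, it then suffices to find, for each probability vector $q$, a function $\Psi$ with

$$\sum_iq_i\big(\Delta_{p_i}(\Psi)-c_{j(i)}\big)\le0.$$

Discard the points with $q_i=0$, and write $q(\cdot\mid j)$ for $q$ conditioned on $j(i)=j$. We will obtain, for each $j$ that occurs,

$$\sum_iq(i\mid j)\,\Delta_{p_i}(\Psi)\le c_j.\tag{6}$$

**Transport.** Let $\mu$ be the probability vector with $\mu_i\propto e^{-k_{j(i)}}q(i\mid j(i))$. The convex function

$$\alpha\mapsto\mathbb E\max_i(\langle U,p_i\rangle-\alpha_i)+\sum_i\mu_i\alpha_i$$

is invariant under adding a constant to all $\alpha_i$, and is coercive modulo such constants. So it has a minimizer $\alpha$. Let $I(U)$ be the maximizing index. Ties have probability zero, so the first-order condition is $\mathbb P(I=i)=\mu_i$. Define

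$$\Psi(b)=\max_{\|\theta\|\le1}\Big\{\langle\theta,b\rangle-\max_i(\langle\theta,p_i\rangle-\alpha_i)\Big\}.$$

This function is convex and 1-Lipschitz, and we may subtract $\Psi(0)$. At $b=p_i$ the expression in braces is at most $\alpha_i$, with equality for every unit vector $\theta$ with $I(\theta)=i$. All such $\theta$ therefore belong to $\partial\Psi(p_i)$.

**Size of the subdifferentials.** Fix $j$, write $d=d_j$ and $k=k_j$, and let $E$ be the linear subspace parallel to $V_j$. Let $V$ have the law of $U$ conditioned on $j(I(U))=j$. This event has probability at least $e^{-k}$, so $\mathrm{KL}(V\|U)\le k$.

The index $I(V)$ has law $q(\cdot\mid j)$. It is a function of $V_E=P_EV$, because differences of points of $V_j$ lie in $E$.

Write $V=V_E+\ell\hat V$ and $U=U_E+\ell'\hat U$, where $\hat V,\hat U$ are unit vectors in $E^\perp$ and $\ell,\ell'\ge0$. The vector $\hat U$ is uniform and independent of $U_E$. By the chain rule,

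$$k':=\mathrm{KL}(V_E\|U_E),\qquad k'':=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(\hat V\mid V_E)\,\big\|\,\hat U\big)$$

satisfy $k'+k''\le k$.

Now couple $V$ with a uniform vector $U$ as follows. Draw $V_E$ and $U_E$ independently. Given them, couple $\hat V$ with a uniform $\hat U$ by Fact A.1. Then $U$ is uniform and independent of $I(V)$, and $V\in\partial\Psi(p_{I(V)})$. Since $\mathbb E\langle V_E,U_E\rangle=0$, the left side of (6) is at most

$$\mathbb E[2-2\langle V,U\rangle]=\mathbb E\big[2-2\ell\ell'+\ell\ell'\|\hat V-\hat U\|^2\big]\le\mathbb E(2-2\ell)+\mathbb E(2-2\ell')+\frac{2k''}{n-d-2}.\tag{7}$$

If $d=0$, then $\ell=\ell'=1$ and (6) follows. Otherwise $\ell'^2$ has the $\mathrm{Beta}(A,d/2)$ law, with $A=(n-d)/2$. Take $s=\tau(A-1)$ with $0<\tau<1$. Using $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$,

$$\log\mathbb E\,\ell'^{-2s}=\int_0^{d/2}\!\!\int_0^s(\log\Gamma)''(A+u-v)\,dv\,du\le-\frac d2\log(1-\tau).$$

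Since $2-2\ell\le-\log\ell^2$, Fact A.4 gives

$$\mathbb E(2-2\ell)\le\frac{2k'-d\log(1-\tau)}{\tau(n-d-2)}.$$

The same bound with $k'=0$ and $\tau\downarrow0$ gives $\mathbb E(2-2\ell')\le d/(n-d-2)$. Substitute both bounds in (7), use $k''\le k''/\tau$, and minimize over $\tau$. This proves (6). ∎

### B.2 Proof of Theorem 3.1

Take $\Psi$ from Proposition B.1. Let $p$ be the point of $V_j$ nearest to $\beta^*$, and put $a=\beta^*-p$ and $D=\partial\Psi(p)\subset\mathbb B$. Define

$$\mu=\frac{\sqrt m-4t}{\sqrt n},\qquad\rho=\gamma\mu.$$

From $\gamma<1$ we get $5t<\sqrt m$, and

$$\frac15\sqrt{\frac mn}\le\mu\le1,\qquad\rho\ge\frac{\sqrt{\kappa(d_j,k_j)}+t}{\sqrt{n-d_j-2}}.\tag{8}$$

For $\theta\in\mathbb B$, let $\tilde\theta=(\theta,\sqrt{1-\|\theta\|^2})\in\mathbb R^{n+1}$. Every unit vector $u\in\mathbb R^n$ satisfies

$$\|\tilde\theta-(u,0)\|^2=2-2\langle\theta,u\rangle.$$

Hence $u\mapsto\sqrt{2-2h_D(u)}$ is a distance function, and is 1-Lipschitz on the sphere. By Proposition B.1, Fact A.1 and (8), a uniform unit vector $u$ satisfies

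$$\|\tilde\theta-(u,0)\|\le\rho\quad\text{for some }\theta\in D,\tag{9}$$

except with probability $e^{-t^2/2}$.

**Reduction to a kernel intersection.** Write $\xi=se$, where $s=\|\xi\|$ and $e$ is the direction of $X^\top(XX^\top)^{-1}z$. By rotation invariance, $e$ is uniform and independent of $s$. Given $(s,e)$, the space $\ker X$ is a uniform subspace of codimension $m-1$ in $e^\perp$.

Let $P$ be the projection onto the row space of $X$. By Fact A.1 and (8), except with probability $3e^{-t^2/2}$,

$$|\langle e,a\rangle|\le\rho\|a\|,\qquad\|Pa\|\le6\mu\|a\|.$$

On this event $\|\xi+Pa\|^2\le(s+\rho\|a\|)^2+36\mu^2\|a\|^2$, so

$$\|\xi+Pa\|\le R:=s+\rho\|a\|+\min\{6\mu\|a\|,\ 18\mu^2\|a\|^2/s\}.$$

The second entry of the minimum is omitted if $s=0$.

The vector $p+\xi+Pa$ interpolates and has potential at most $\Psi(p)+R$. Any interpolator $\beta^*+\xi+v$ whose potential is no larger satisfies, by the subgradient inequality,

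$$h_D(se+a+v)\le R.\tag{10}$$

Fix $\epsilon>0$ and set

$$r=\frac{60}{1-\gamma}\left(\|a\|+\gamma s\sqrt{\frac nm}\right)+\epsilon.$$

The vectors $v\in\ker X$ satisfying (10) form a convex set. This set contains $-(I-P)a$, whose norm is less than $r$. It therefore lies in $r\mathbb B$ unless $\ker X$ meets

$$T=\{v\in e^\perp:\ \|v\|=r,\ h_D(se+a+v)\le R\}.$$

The set $T$ depends only on $(s,e)$. By Fact A.2, applied conditionally, the probability of meeting it is at most $2\mathbb P(\mathcal A)$. Here $\mathcal A$ is the event that $\langle g,v\rangle\ge\|g'\|r$ for some $v\in T$, with $g$ standard Gaussian in $e^\perp$ and $g'$ standard Gaussian in $\mathbb R^{m-1}$.

**The auxiliary event is unlikely.** Put

$$x=\min\{1,\max(2\gamma,\mu\|a\|/s)\},\qquad u=\sqrt{1-x^2}\,e+x\frac g{\|g\|},$$

with $x=1$ if $s=0$. Given $s$, the vector $u$ is uniform on the sphere. Except with probability $5e^{-t^2/2}$, we have (9), together with

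$$|\langle u,a\rangle|\le\rho\|a\|,\qquad\frac{\|g'\|}{\|g\|}\ge\frac{\sqrt m-3t}{\sqrt n+t}\ge\mu.$$

Suppose that $\mathcal A$ also occurs, with witness $v$, and take $\theta$ from (9). We have $\|\theta-u\|\le\rho$, $\|u-e\|\le\sqrt2x$ and $\rho\le\gamma\le x$. Consequently,

$$\begin{aligned}\langle\theta,e\rangle&=1-\tfrac12\|\tilde\theta-(e,0)\|^2\ge1-\tfrac12(\rho+\sqrt2x)^2\ge1-3x^2,\\ \langle\theta,a\rangle&\ge-2\rho\|a\|,\\ \langle\theta,v\rangle&\ge(\mu x-\rho)r.\end{aligned}$$

Inserting these in (10) gives

$$r\mu(x-\gamma)\le3sx^2+3\rho\|a\|+\min\{6\mu\|a\|,\ 18\mu^2\|a\|^2/s\}.$$

The definition of $x$ gives $x-\gamma\ge x(1-\gamma)/2$ and $sx\le2\gamma s+\mu\|a\|$. It also shows that the minimum is at most $18\mu x\|a\|$. Dividing by $\mu x$,

$$\frac{r(1-\gamma)}2\le\frac{6\gamma s}\mu+24\|a\|\le30\gamma s\sqrt{\frac nm}+24\|a\|.$$

This contradicts the definition of $r$. Hence $\mathbb P(\mathcal A)\le5e^{-t^2/2}$.

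Thus, except with probability $13e^{-t^2/2}$, the interpolators with potential at most $\Psi(p)+R$ form a nonempty compact set on which $\|v\|\le r$. A minimizer exists and belongs to this set. Let $\epsilon\downarrow0$ and use (2). ∎

## Appendix C: Fundamental Limits

### C.1 Proof of Theorem 3.3

Let $\beta^*$ maximize $\Psi$ over the unit vectors of the $N$ subspaces, say $\beta^*\in V_1$. Write $\|b\|_{2,1}=\sum_l\|P_{V_l}b\|$. By convexity, $\Psi(b)\le\Psi(\beta^*)$ whenever $\|b\|_{2,1}\le1$.

Fix a small $\zeta>0$, and let

$$T=\{-\beta^*+u+v:\ u\in V_1,\ u\perp\beta^*,\ \|u\|\le1,\ v\perp V_1,\ \|v\|_{2,1}\le1-\zeta\}.$$

This set is compact and convex, and it omits the origin. For $x\in T$ and small $s>0$,

$$\|\beta^*+sx\|_{2,1}\le\sqrt{(1-s)^2+s^2}+s(1-\zeta)\le1.$$

So recovery fails whenever $T$ meets $\ker X$. By Fact A.2, it suffices to show that $\mathbb P(\mathcal A)\to1$ as $N\to\infty$, uniformly in $d$.

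**Large Gaussian blocks.** Put $k=\log N$ and $F(x)=\frac12(x^2-d-d\log(x^2/d))$. Let $\lambda>\sqrt d$ solve $F(\lambda)=k$. Taking $\tau=1-d/\lambda^2$ in (3) gives $\kappa(d,k)\le d+\lambda^2$.

The function $F$ and its derivative vanish at $\sqrt d$, and $1\le F''\le2$ on $[\sqrt d,\infty)$. Hence $\sqrt k\le\lambda-\sqrt d\le\sqrt{2k}$.

By Stirling's formula, the norm of a standard Gaussian vector in $\mathbb R^d$ has density at least $c(\sqrt d/x)e^{-F(x)}$ at $x$. Let $x_0=\sqrt d+(1-\zeta)(\lambda-\sqrt d)\ge(1-\zeta)\lambda$. For large $N$, convexity gives $F\le(1-\zeta/2)k$ on $[x_0,x_0+1]$. The blocks $g_l=P_{V_l}g$ therefore satisfy

$$\mathbb P\big(\|g_l\|\ge(1-\zeta)\lambda\big)\ge\frac{cN^{-1+\zeta/2}}{1+\sqrt{2k}}.$$

They are independent. So, with probability tending to one, at least $M=\lceil1/\zeta\rceil$ blocks with $l>1$ have norm at least $(1-\zeta)\lambda$.

**A witness.** Let $v$ be $1-\zeta$ times the average of $g_l/\|g_l\|$ over $M$ such blocks. Let $u$ have length $\sqrt d/\lambda$ and point along the component of $g_1$ orthogonal to $\beta^*$; take $u=0$ if $d=1$. Then $x=-\beta^*+u+v$ belongs to $T$, and

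$$\langle g,x\rangle\ge(1-\zeta)^2\lambda+\frac d\lambda-O_P(1),\qquad1\le\|x\|^2\le1+\frac d{\lambda^2}+\zeta.$$

Here $O_P(1)$ is bounded in probability, uniformly in $d$ and $N$. It follows that

$$\frac{\langle g,x\rangle}{\|x\|}\ge\frac{(1-\zeta)^2}{\sqrt{1+\zeta}}\sqrt{d+\lambda^2}-O_P(1).$$

On the other hand, $\|g'\|\le\sqrt{(1-\eta)(d+\lambda^2)}+O_P(1)$. Choose $\zeta$ small in terms of $\eta$. Since $\lambda\to\infty$, we get $\mathbb P(\mathcal A)\to1$. ∎

## Appendix D: Optimal Implicit Bias

### D.1 Proof of Theorem 3.4

**Discretizing the prior.** Fix an integer $k\ge1$, and call a closed ball *heavy* if its mass is at least $e^{-k}$. Having chosen centers $x_1,\dots,x_{i-1}$, choose a heavy ball $B(x,r)$ of least radius $r\ge0$ subject to

$$x\ne x_l\quad\text{and}\quad\|x-x_l\|\ge3r\qquad\text{for all }l<i.$$

The minimum is attained. Along a minimizing sequence the centers are bounded, and any limit ball is heavy. Its center cannot be an earlier $x_l$: otherwise the balls would shrink to $x_l$ while omitting it, and their masses would tend to zero.

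The chosen radii are nondecreasing, so the balls are disjoint. The process therefore stops after at most $e^k$ steps. When it stops, every heavy ball $B(\beta,\varepsilon)$ has a chosen center within $3\varepsilon$ of $\beta$.

Use these centers as models, each with weight $e^{-k}/(k(k+1))$, for all $k\ge1$. The weights sum to at most one, and (5) gives part (a).

**Comparison with the Bayes estimator.** Let $\tilde\beta$ be the Bayes estimator from $l$ samples. After $i$ samples, the next label can be predicted with mean squared error $\sigma^2+R_i$. By the chain rule and the Gaussian maximum entropy bound, the mutual information between $\beta^*$ and $\tilde\beta$ is at most $I_l$. This is the cumulative risk argument of Yang and Barron (1999).

Put $\varepsilon^2=400R_l$, $k=100(1+I_l)$ and $A=\{\beta:\pi(B(\beta,\varepsilon))<e^{-k}\}$. For any fixed $b$, the set $A\cap B(b,\varepsilon/2)$ is empty or lies in a ball $B(\beta,\varepsilon)$ with $\beta\in A$. Its mass is thus at most $e^{-k}$. Fact A.4, applied to the joint law of $(\beta^*,\tilde\beta)$ and the product of its marginals, gives

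$$\mathbb P\big(\beta^*\in A,\ \|\tilde\beta-\beta^*\|\le\varepsilon/2\big)\le\frac{I_l+\log2}k\le0.01.$$

Markov's inequality gives $\mathbb P(\|\tilde\beta-\beta^*\|>\varepsilon/2)\le0.01$. Hence $\pi(A)\le0.02$, and part (b) follows by applying (a) outside $A$. ∎

### D.2 A Minimax Lower Bound

Let $\mathcal P(S,\varepsilon)$ be the largest size of a subset of $S$ with pairwise distances greater than $\varepsilon$. Following Yang and Barron (1999) and Neykov (2023), define the local entropy

$$\mathcal H_K(\varepsilon)=\max_{\theta\in K}\log\mathcal P(K\cap B(\theta,9\varepsilon),\varepsilon).$$

**Lemma D.1.** *If $R^*(l,\sigma)<\varepsilon^2/160$, then $\mathcal H_K(\varepsilon)\le103\,l\min(1,\varepsilon^2/\sigma^2)$.*

*Proof.* We use a superposition of scales, as in Do Ba et al. (2010). Take a packing $\theta_1,\dots,\theta_N$ attaining $\mathcal H_K(\varepsilon)$. We may assume $N\ge2$. With $\omega=1/72$ and independent uniform indices $J_i$, set

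$$\beta^*=(1-\omega)\sum_{i\ge0}\omega^i\theta_{J_i}\in K.$$

Let $f(\tau)$ and $g(\tau)$ be the information that $l$ samples at noise level $\tau>0$ carry about $\beta^*$ and $J_0$, respectively. Self-similarity and the chain rule give

$$f(\tau)=g(\tau)+f(\tau/\omega).$$

Since $g$ is nonincreasing, for every integer $i\ge1$,

$$i\,g(\tau)\le f(\omega^i\tau)\le\frac l2\log\left(1+\frac{81\varepsilon^2}{\omega^{2i}\tau^2}\right).$$

Letting $i\to\infty$ gives $g(\tau)\le l\log72$. This extends to $\tau=0$ by lower semicontinuity of mutual information. Also $g(\sigma)\le f(\sigma)\le41l\varepsilon^2/\sigma^2$ for $\sigma>0$. Thus $g(\sigma)\le41l\min(1,\varepsilon^2/\sigma^2)$.

We have $\|\beta^*-\theta_{J_0}\|\le\varepsilon/4$. An estimator with risk below $\varepsilon^2/160$ is within $\varepsilon/4$ of $\beta^*$ with probability greater than $0.9$, and it then identifies $J_0$. Fact A.4 gives $g(\sigma)\ge0.9\log N-0.33\ge0.4\log N$, which proves the lemma. ∎

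### D.3 Approximating a Convex Class by Affine Models

**Proposition D.2.** *If $K$ is compact and convex, $k\ge1$ and $\mathcal H_K(\varepsilon)\le k$, then $K$ lies within distance $10\varepsilon$ of a union of at most $e^{Ck}$ translates of one subspace of dimension at most $Ck$.*

We first treat a single scale. The averaging step is in the spirit of Milman and Szarek (2000). The linearization is an elementary form of the $K$-convexity argument (Pisier, 1989).

**Lemma D.3.** *Let $M\ge32$, and let $S\subset M\mathbb B$ be compact, convex and symmetric, with $H(S,1)\le v$ and $v\ge\log2$. There is a subspace $E$ with $\dim E\lesssim v$ and*

$$H(P_{E^\perp}S,M/16)\lesssim vM^{-4/3}\log^2M.$$

*Proof.* Projecting the centers of a cover onto $S$ and symmetrizing gives a symmetric 1-net $A\subset S$ with $|A|\le e^{2v}$. Let $\phi(x)$ be a nearest point of $A$ to $x$, and let $Q=\operatorname{conv}A$.

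For standard Gaussian $Z$, let $G_1$ be the maximum of $|\langle Z,w\rangle|$ over the vectors $w=\frac12(a+a')-a''$ of norm at most 2, with $a,a',a''\in A$. Let $G_2$ be the maximum of $|\langle Z,a\rangle|/\|a\|$ over nonzero $a\in A$, or zero if there are none. The Gaussian maximal inequality gives $\mathbb EG_1^2+\mathbb EG_2^2\lesssim v$.

Fix $Z$. Write $x\in Q$ as the mean of a law on $A$, and let $\bar a_i$ be the average of $2^i$ independent draws from that law. The function $f=\langle Z,\phi(\cdot)\rangle$ satisfies

$$\tfrac12(f(y)+f(y'))\le f\big(\tfrac12(y+y')\big)+G_1\qquad(y,y'\in S).$$

With $J=\lceil2\log_2M\rceil$, we have $\mathbb E\|\bar a_J-x\|\le1$. Taking expectations over the draws,

$$\langle Z,x\rangle=\mathbb Ef(\bar a_0)\le JG_1+\mathbb Ef(\bar a_J)\le JG_1+G_2(\|x\|+2).$$

By the minimax theorem, some vector $b(Z)$ satisfies

$$\|b(Z)\|\le G_2,\qquad h_Q(Z-b(Z))\le JG_1+2G_2.$$

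Choose the one of least norm. It is measurable and odd in $Z$. Its Hermite expansion is $b(Z)=\Gamma Z+b_3(Z)$, where $b_3$ contains only degrees at least three and $\|\Gamma\|_F^2+\mathbb E\|b_3\|^2\lesssim v$.

The Ornstein–Uhlenbeck averaging operator $\mathcal U_\tau$ multiplies degree $i$ by $\tau^i$, so

$$\tau(I-\Gamma)Z=\mathcal U_\tau(Z-b)+\mathcal U_\tau b_3.$$

Jensen's inequality and $Q\subset M\mathbb B$ give

$$\tau\,\mathbb Eh_Q((I-\Gamma)Z)\lesssim\sqrt v\,(\log M+M\tau^3).$$

Take $\tau=M^{-1/3}$ and $L=(I-\Gamma)^\top$. By Fact A.3, $H(LQ,M/64)\lesssim vM^{-4/3}\log^2M$.

Let $E$ be spanned by the right singular vectors of $L$ with singular values below $1/2$. Every unit vector $x\in E$ has $\|\Gamma^\top x\|\ge1/2$, so $\dim E\le4\|\Gamma\|_F^2\lesssim v$. Moreover, $P_{E^\perp}=L'L$ for some $L'$ of operator norm at most 2. The lemma follows from $S\subset Q+\mathbb B$ and $M/32+1\le M/16$. ∎

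*Proof of Proposition D.2.* Put $D=(K-K)/(5\varepsilon)$.

**A doubling inequality.** Choose a maximal set $x_1,\dots,x_N\in K$ whose nonzero differences lie outside $\frac18(K-K)+\frac98\varepsilon\mathbb B$. Adding these points to a largest $\frac98\varepsilon$-separated subset of $K/8$ gives a $\frac98\varepsilon$-separated subset of $\frac98K$. Hence

$$N\,\mathcal P(K,9\varepsilon)\le\mathcal P(K,\varepsilon)\le e^k\,\mathcal P(K,9\varepsilon),$$

so $N\le e^k$. By maximality, $D$ is covered by $e^{2k}$ translates of $\frac14D+\frac9{20}\mathbb B$. Thus every linear contraction $T$ satisfies

$$H(TD,r)\le H(TD,2r)+2k\qquad(r\ge1).\tag{11}$$

**One contraction step.** Define

$$\mathcal V(S)=\sup_{i\ge0}2^{5i/4}H(S,2^i).$$

Let $S=TD$ and $V=\mathcal V(S)$, and let $M$ be a large universal power of two. For each $i$ with $v_i:=V2^{-5i/4}\ge\log2$, apply Lemma D.3 at scale $2^i$ to $S_i=S\cap M2^i\mathbb B$. The sum $F$ of the resulting subspaces has dimension at most $C_1V$.

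Put $L=P_{F^\perp}+\frac1{16}P_F$. On $S_i$, this map differs from $P_{F^\perp}$ by at most $M2^i/16$, so

$$H(LS_i,M2^i/8)\lesssim v_iM^{-4/3}\log^2M.$$

The set $S$ is covered by at most $\exp(v_iM^{-5/4})$ balls of radius $M2^i$ with centers in $S$. Its intersection with each ball lies in a translate of $2S_i$. Therefore, for $M$ large enough,

$$(M2^i/4)^{5/4}H(LS,M2^i/4)\le4^{-5/4}V\big(1+CM^{-1/12}\log^2M\big)\le V/4.$$

If $v_i<\log2$, then $H(S,2^i)=0$ and the left side is zero. The finitely many scales below $M/4$ are handled by (11). We conclude that

$$\mathcal V(LTD)\le\frac V4+C_2k,\qquad\log\frac1{\det L}\le C_1V\log16.\tag{12}$$

**An extremal contraction.** Let $\omega=1/(4C_1\log16)$. Among invertible contractions, choose $T$ within $k$ of the infimum of

$$\mathcal J(T)=\mathcal V(TD)+\omega\log\frac1{|\det T|}.$$

Comparing $T$ with $LT$ and using (12) gives $V\le V/2+(C_2+1)k$. Hence $V\lesssim k$.

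Suppose $T$ has $d$ singular values that are at most $1/2$. Doubling them gives another contraction $T'$, with $H(T'D,2r)\le H(TD,r)$. Together with (11), this gives $\mathcal V(T'D)\le3V+2k$. Comparing $T$ with $T'$ now yields $\omega d\log2\le2V+3k$, so $d\lesssim k$.

Let $E$ be spanned by the corresponding right singular vectors. Then $P_{E^\perp}=L'T$ with $L'$ of operator norm at most 2, so

$$H(P_{E^\perp}D,2)\le H(TD,1)\le V\lesssim k.$$

Since $K$ lies in a translate of $5\varepsilon D$, the proposition follows. ∎

### D.4 Proof of Theorem 3.5

For each integer $k\ge1$, let $\varepsilon_k=\inf\{\varepsilon>0:\mathcal H_K(\varepsilon)\le k\}$.

- If $\varepsilon_k>0$, apply Proposition D.2 at a scale $\varepsilon\le2\varepsilon_k$ with $\mathcal H_K(\varepsilon)\le k$.
- If $\varepsilon_k=0$, a volume comparison at a relative interior point gives $\dim K\le k$. In this case use the affine hull of $K$.

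In both cases we obtain at most $e^{Ck}$ models of dimension at most $Ck$ that approximate $K$ within $20\varepsilon_k$. Give each the weight $e^{-Ck}/(k(k+1))$, and let $\Psi$ be the potential of Theorem 3.1 for the union of these families. It depends only on $K$ and $\Sigma$.

Now fix $l$, $\sigma$ and any $\varepsilon>\sqrt{160R^*(l,\sigma)}$. By Lemma D.1, the integer $k=1+\lfloor\mathcal H_K(\varepsilon)\rfloor$ satisfies

$$\varepsilon_k\le\varepsilon,\qquad k\le1+103\,l\min(1,\varepsilon^2/\sigma^2).$$

If $m\ge Cl$ with $C$ large enough, then (5) applies to the model at level $k$ nearest to $\beta^*$. With probability at least $0.99$,

$$\mathcal E(\hat\beta)-\|\xi\|^2\lesssim\varepsilon^2+\frac{\sigma^2k}m\lesssim\varepsilon^2+\frac{\sigma^2}m.$$

Letting $\varepsilon\downarrow\sqrt{160R^*(l,\sigma)}$ completes the proof. ∎
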